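# Recomputing Optimal Static Prices Can Recover Almost None of Their Loss in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give lower bounds for policies that repeatedly compute the best static prices for the remaining horizon. Such a policy is the ideal form of the approach of Kunnumkal and Topaloglu (2010), with the smoothing removed and every optimization problem solved globally. We work with stationary linear demand over $\tau$ periods and measure loss against the deterministic upper bound. It is known that recomputation cannot increase the loss of the best static prices, which is $O(\sqrt\tau)$. We show that this guarantee is tight. There are networks with two legs, with capacities at a distance of order $\tau^{3/4}$ from a degenerate point, on which the best static prices lose order $\sqrt\tau$ and no recomputation schedule recovers more than an arbitrarily small fraction of this loss. With degenerate capacities proportional to $\tau$, there are hub and spoke networks on which almost half of a loss of this order remains. Both bounds persist when the static loss is minimized only up to a constant factor, with the instance depending on the factor. In contrast, resolving the deterministic problem with continuous prices at every period loses $O(\ln\tau)$ on the same instances. For one leg with one itinerary and scarce capacity, we compute the leading constants of both losses under recomputation at every period. The deterministic approach is better for all but one ratio of capacity to horizon.

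---

An airline that revises its prices during the booking horizon needs a model to solve at each revision. One choice is a deterministic model that replaces the demands by their means. Another is to maximize the true expected revenue from holding the prices fixed until departure. The second choice accounts for randomness and for the order in which the legs sell out, and it gives the best possible answer if the prices are never revised again. Kunnumkal and Topaloglu (2010) make this choice practical through stochastic approximation. With twelve recomputations, their approach outperforms the deterministic model in all of their test problems. They also report that its revenue changes little with the number of recomputations.

In this paper, we ask how far this approach can be improved. Its convergence guarantee concerns the Kuhn Tucker points of a smoothed problem. The natural improvements are to remove the smoothing, to find a global optimum and to recompute more often. We grant all three and show that the policy can still lose order $\sqrt\tau$, while the deterministic model loses $O(\ln\tau)$.

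The reason is that good static prices pay for protection against demand fluctuations, which later price changes could have absorbed almost for free. In our first construction, they distort the mix of itineraries so that a feeder leg sells out and acts as a booking limit. In the second, they sell off seats that they expect to go unused. Every recomputation again assumes that no further revision will come, so it continues to pay.

The policies that we study are a form of open loop feedback control, for which it is classical that recomputation does not hurt; see Bertsekas (2005). Secomandi (2008) and Chen and Homem-de-Mello (2010) give results of this kind in revenue management, whereas Cooper (2002) shows that resolving a deterministic model can hurt. Riseth, Dewynne and Farmer (2017) find numerically that open loop feedback control improves on certainty equivalent control in a retail pricing problem. On the other hand, de Boer, Freling and Piersma (1999) discuss capacity control experiments in which deterministic models beat probabilistic ones, and they attribute this to nesting. We are not aware of an earlier asymptotic lower bound for recomputed optimal static prices.

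Much more is known about the deterministic model. Gallego and van Ryzin (1997) show that solving it once loses $O(\sqrt\tau)$. Under nondegeneracy conditions, Jasin (2014) reduces the loss to $O(\ln\tau)$ by resolving, and Wang and Wang (2022) bound the gap to the optimal policy by a constant. Jiang, Ma and Zhang (2022) obtain polylogarithmic regret without nondegeneracy. The closest lower bounds are those of Jasin and Kumar (2013) and Bumpensanti and Wang (2020), who show that certain controls from a frequently resolved linear program lose order $\sqrt\tau$. Those results concern capacity control with fixed fares. In our setting, the revenue rates are strongly concave, resolving the deterministic model works for all capacities, and it is the exact stochastic model that fails.

Our contributions, all for stationary linear demand and large $\tau$, are as follows. 1) We construct instances with two legs and nearly degenerate capacities on which no recomputation schedule recovers more than an $\epsilon$ fraction of a static loss of order $\sqrt\tau$. The classical guarantee therefore cannot be improved, even by a constant factor. 2) With degenerate capacities proportional to $\tau$, we show that a $1/2-\epsilon$ fraction can remain, and that three legs suffice for a loss of order $\sqrt\tau$. 3) We prove both bounds on the fraction for every method that minimizes the static loss up to a given constant factor, with the instance depending on the factor. 4) For one leg with one itinerary and scarce capacity, we show that recomputing the best static price at every period is worse than resolving the deterministic model by order $\ln\tau$, except at one capacity ratio.

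Section 1 defines the policies and gives the upper bounds against which we compare. Section 2 decomposes the loss. Sections 3 and 4 prove the two lower bounds, Section 5 treats a single leg, and Section 6 concludes.

## 1 Problem Formulation

We use the model of Kunnumkal and Topaloglu (2010) with the linear demand functions from their experiments. We count time backwards, so that $t$ periods remain at the start of period $t\in\{\tau,\ldots,1\}$. The legs are indexed by $\mathcal L$ and the itineraries by $\mathcal J$, and $A$ is the zero-one matrix that records which legs each itinerary uses. The integer vector $X_t$ gives the remaining capacities at the start of period $t$.

At price $p_j\in[0,\bar p_j]$, a period brings a request for itinerary $j$ with probability $\lambda_j=\pi_j(1-p_j/\bar p_j)$, where $\sum_j\pi_j\le1$. A period has at most one request, and a request is served if and only if all of its legs have a seat. We take the probabilities as the decisions and call $\lambda\in[0,\pi]$ a *plan*. With $\beta_j=\bar p_j/\pi_j$, the price of itinerary $j$ is $\bar p_j-\beta_j\lambda_j$ and its revenue rate is $r_j(\lambda_j)=\lambda_j(\bar p_j-\beta_j\lambda_j)$.

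Let $F_t(x,\lambda)$ be the expected revenue from using plan $\lambda$ for $t$ periods, starting with capacities $x$. This is the objective in problem (4) of Kunnumkal and Topaloglu (2010) without smoothing. The deterministic problem is

$$Z_t(x)=\max\Big\{t\sum_{j}r_j(\lambda_j):\ tA\lambda\le x,\ \lambda\in[0,\pi]\Big\}.\tag{1}$$

By Jensen's inequality, no policy earns more than $Z_t(x)$ in expectation. For initial capacities $x$, the *loss* of a policy is $Z_\tau(x)$ minus its expected revenue. The loss of the best static prices is

$$\Delta_t(x)=Z_t(x)-\max_\lambda F_t(x,\lambda).$$

For $\Gamma\ge1$, we call a plan *$\Gamma$-accurate* at state $(x,t)$ if $Z_t(x)-F_t(x,\lambda)\le\Gamma\Delta_t(x)$. A *$\Gamma$-policy* chooses a $\Gamma$-accurate plan for the current state at period $\tau$ and at any later periods that it selects, possibly as a function of the history. It keeps each plan until it chooses the next one. Thus, a 1-policy uses globally optimal static prices under an arbitrary recomputation schedule. Using the best static prices without recomputation is a $\Gamma$-policy for every $\Gamma$.

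For $S$ dividing $\tau$, the policy DLP($S$) splits the horizon into $S$ equal segments and uses the solution of (1) for the state at the start of each segment. This is the benchmark of Kunnumkal and Topaloglu (2010) with a continuum of price levels.

**Proposition 1** *(a) Every 1-policy has loss at most $\Delta_\tau(x)$. (b) For all initial capacities, DLP($S$) has loss at most $C(1+\ln S+\sqrt{\tau/S})$, where $C=|\mathcal J|\,(1+|\mathcal L|)\max_j\bar p_j$.*

Part (a) is the classical guarantee, and part (b) is a variant of the bound of Jasin (2014). We claim neither as a contribution, but prove them in Appendix A because we need uniformity in the capacities. Taking $S=1$ gives $\Delta_\tau(x)=O(\sqrt\tau)$. Taking $S=\tau$ shows that the optimal policy is within $O(\ln\tau)$ of $Z_\tau(x)$. Hence, a loss of order $\sqrt\tau$ is also a gap of that order to the optimal policy.

## 2 Decomposing the Loss

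In all of our constructions, every itinerary uses leg 0, which we call the trunk. Suppose that $\mu>0$, $\lambda^*_j\ge0$ and $\gamma_j\ge0$ satisfy $\bar p_j=\mu+2\beta_j\lambda_j^*-\gamma_j$ and $\gamma_j\lambda_j^*=0$ for all $j$. We define

$$g_j(\lambda_j)=\beta_j(\lambda_j-\lambda_j^*)^2+\gamma_j\lambda_j,\qquad m_j(\lambda_j)=\bar p_j-\beta_j\lambda_j-\mu,$$

$$U_t(x)=\mu x_0+t\sum_j\beta_j(\lambda_j^*)^2,\qquad H_t(x,\lambda)=U_t(x)-F_t(x,\lambda).$$

Here $\mu$ acts as the value of a trunk seat and $m_j$ is the margin over this value.

Let $Y_i$ be the number of unsold seats on leg $i$ at departure. Let $\hat\lambda_{js}$ be the conditional probability of selling itinerary $j$ in period $s$. It equals the planned probability if all legs of $j$ have a seat, and zero otherwise. Under a fixed plan, $D_j$ denotes the number of requests for $j$, $N_j$ the number served, $M_j=D_j-N_j$ the number turned away, and $T_j$ the number of periods at whose start $j$ can be served. The next lemma is a standard Lagrangian accounting.

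**Lemma 2** *(a) Starting from $(x,t)$, any policy has expected revenue*

$$U_t(x)-\mu\,\mathbb EY_0-\mathbb E\sum_{s=1}^t\sum_jg_j(\hat\lambda_{js}).$$

*(b) We have $H_t(x,\lambda)=\mu\,\mathbb EY_0+\sum_jh_j$, where*

$$h_j=\mathbb ET_j\;g_j(\lambda_j)+(t-\mathbb ET_j)\,g_j(0)=t\,g_j(\lambda_j)+m_j(\lambda_j)\,\mathbb EM_j.\tag{2}$$

*(c) We have $Z_t(x)\le U_t(x)$, and every $\Gamma$-accurate plan satisfies $H_t(x,\lambda)\le\Gamma\min_{\lambda'}H_t(x,\lambda')$.*

**Proof** We have the identity $r_j(\lambda_j)=\mu\lambda_j+\beta_j(\lambda_j^*)^2-g_j(\lambda_j)$. Summing it over periods and itineraries gives (a), because the total number of sales is $x_0-Y_0$. The first form in (2) is a special case of (a). The second follows from $\mathbb EM_j=\lambda_j(t-\mathbb ET_j)$ and $\lambda_jm_j(\lambda_j)=g_j(0)-g_j(\lambda_j)$. Applying the identity to a feasible solution of (1) gives $Z_t(x)\le U_t(x)$. Finally, a $\Gamma$-accurate plan has

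$$H_t(x,\lambda)\le U_t(x)-Z_t(x)+\Gamma\Delta_t(x)\le\Gamma\,[U_t(x)-Z_t(x)+\Delta_t(x)],$$

and the last bracket equals $\min_{\lambda'}H_t(x,\lambda')$. $\Box$

The first form in (2) shows that $h_j\ge t\min\{g_j(\lambda_j),g_j(0)\}\ge0$ and $h_j\ge(t-\mathbb ET_j)\,g_j(0)$. Therefore, if $t$ is of order $\tau$ and $H_t(x,\lambda)=O(\sqrt\tau)$, then $\mathbb EY_0=O(\sqrt\tau)$ and every $j$ with $\lambda_j^*>0$ satisfies

$$\lambda_j=\lambda^*_j+O(\tau^{-1/4}),\qquad m_j(\lambda_j)=\beta_j\lambda_j^*+o(1),\qquad\mathbb EM_j\le t-\mathbb ET_j=O(\sqrt\tau).\tag{3}$$

We also use a normal approximation. Let $\mathcal N$ be standard normal and $G(z)=\mathbb E[\mathcal N-z]^+$. The function $G$ is convex, decreasing and Lipschitz with modulus one. It satisfies $z+2G(z)=\mathbb E|\mathcal N-z|\ge2G(0)=0.7978\ldots$. Suppose that $D$ is binomial with parameters $(t,\nu)$, where $t\to\infty$ and $\nu(1-\nu)\to\sigma^2>0$. Then, uniformly in the threshold $a=t\nu+z\sigma\sqrt t$,

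$$\mathbb E[D-a]^+=\sigma\sqrt t\,(G(z)+o(1)),\qquad\mathbb E[a-D]^+=\sigma\sqrt t\,(z+G(z)+o(1)).\tag{4}$$

Indeed, the central limit theorem and bounded second moments give convergence in the $L^1$ Wasserstein distance, and the functions in (4) are Lipschitz.

The last tool keeps the capacities near a line. We write $\|\cdot\|$ for the maximum norm. Fix $\eta\in(0,1)$ and a vector $\rho$, which may depend on $\tau$ but has components bounded away from zero. We let

$$\mathcal W=\{(x,t):\ \eta\tau\le t\le\tau,\ \|x-t\rho\|\le\tau^{0.7}\}.$$

For large $\tau$, no leg is empty at a state in $\mathcal W$. In Sections 3 and 4, all asymptotic estimates are uniform over the reachable states in $\mathcal W$ and over the plans and policies under discussion.

**Lemma 3** *Assume that $\|X_\tau-\tau\rho\|=O(1)$. Assume also that, for a constant $C'$, every plan that a policy chooses at a state $(x,t)\in\mathcal W$ satisfies*

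$$\|A\lambda-\rho\|\le C'\,(\|x-t\rho\|+\tau^{2/3})/\tau.\tag{5}$$

*Then, with probability $1-o(1)$, we have $(X_t,t)\in\mathcal W$ for all $t\ge\eta\tau$.*

The proof is in Appendix B.

## 3 Lower Bound with Two Flight Legs

**Proposition 4** *For every $\Gamma\ge1$ and $\epsilon\in(0,1)$, there are a constant $c>0$ and linear demand functions on a network with two legs and two itineraries with the following property. For all large $\tau$, there are initial capacities $x$ of order $\tau$ for which every $\Gamma$-policy has loss at least*

$$(1-\epsilon)\,\Delta_\tau(x)\ge c\sqrt\tau.$$

The network consists of the trunk and a feeder, which is leg 1. Itinerary 1 uses both legs and itinerary 2 uses only the trunk. For an integer $k\ge2$ to be chosen, we set $\mu=1$, $\gamma_1=\gamma_2=0$ and use the following data.

| Itinerary | $\lambda_j^*$ | $\beta_j$ | $\bar p_j$ | Margin $\beta_j\lambda_j^*$ |
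|---|---|---|---|---|
| 1 | $1/(4k)$ | $4$ | $1+2/k$ | $1/k$ |
| 2 | $1/(4k^3)$ | $4k^5$ | $1+2k^2$ | $k^2$ |

Both $\pi_j=\bar p_j/\beta_j$ are at most $1/2$. Let $\sigma_j^2=\lambda_j^*(1-\lambda_j^*)$, so that $\sigma_2\le2\sigma_1/k$. We put $\eta=\epsilon/2$ and $q=1/(8\Gamma)$, and define $\delta>0$ and $\rho$ by

$$(\beta_1+\beta_2)\,\delta^2=q\sigma_1/\sqrt\tau,\qquad\rho_0=\lambda_1^*+\lambda_2^*,\qquad\rho_1=\lambda_1^*+\delta.$$

The initial capacities are $\lfloor\tau\rho\rfloor$. Up to rounding, $\lambda^*$ solves (1) and leaves $\delta\tau=\Theta(\tau^{3/4})$ seats of the feeder unused. The plan $(1-O(1/\tau))\lambda^*$ is feasible in (1), so $Z_\tau=U_\tau-O(1)$ at the initial state.

Itinerary 1 creates most of the demand variance, while itinerary 2 has the high margin. Under $\lambda^*$, the fluctuations of the first leave trunk seats empty or crowd out the second. Static prices can prevent both by raising $\lambda_1$ until the feeder sells out, which makes the sales of itinerary 1 nearly deterministic. We show that every accurate plan does so.

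**Proof of Proposition 4** We proceed in three steps.

**Step 1. A plan that fills the feeder.** Let $(x,t)\in\mathcal W$ and $z=\sqrt k$. Consider the plan

$$t\lambda_1=x_1+z\sigma_1\sqrt t,\qquad t\lambda_2=x_0-x_1-z\sigma_2\sqrt t.$$

It differs from $(\lambda_1^*+\delta,\lambda_2^*-\delta)$ by $O(\tau^{-0.3})=o(\delta)$. Hence,

$$t\sum_jg_j(\lambda_j)=(1+o(1))\,q\sigma_1t/\sqrt\tau\le(q+o(1))\,\sigma_1\sqrt t.$$

Let $Q_1=[D_1-x_1]^+$ and $Q_2=[D_2-(x_0-x_1)]^+$. The total number of sales is $\min\{D_1-Q_1+D_2,\,x_0\}$. A request for itinerary 2 is turned away only if the trunk sells out, in which case $N_2\ge x_0-x_1$. These two facts give

$$Y_0\le[x_1-D_1]^++[x_0-x_1-D_2]^+,\qquad M_1\le Q_1+Q_2,\qquad M_2\le Q_2.$$

By (4), up to $o(\sqrt\tau)$, the quantity $\mathbb EY_0+\sum_jm_j(\lambda_j)\,\mathbb EM_j$ is at most $\sqrt t$ times

$$\sigma_1G(z)+\sigma_2(z+G(z))+\frac1k\big[\sigma_1(z+G(z))+\sigma_2G(z)\big]+k^2\sigma_2G(z).$$

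Since $\sigma_2\le2\sigma_1/k$, this expression is at most $\sigma_1[3/\sqrt k+4kG(\sqrt k)]$. The bracket tends to zero as $k$ grows, and we fix $k$ so that it is at most $\eta q$. Lemma 2(b) now gives

$$\min_\lambda H_t(x,\lambda)\le\big((1+\eta)q+o(1)\big)\,\sigma_1\sqrt t.\tag{6}$$

**Step 2. Every accurate plan fills the feeder.** Let $\lambda$ be $\Gamma$-accurate at $(x,t)\in\mathcal W$. By Lemma 2(c) and (6),

$$H_t(x,\lambda)\le(1/4+o(1))\,\sigma_1\sqrt t,\tag{7}$$

so (3) applies. It follows that

$$x_0-t(\lambda_1+\lambda_2)=\mathbb E\{Y_0-M_1-M_2\}=O(\sqrt\tau),\qquad t\lambda_1-x_1\le\mathbb EM_1=O(\sqrt\tau).$$

Suppose that $t\lambda_1<x_1-\tau^{2/3}$. By Hoeffding's inequality, $\mathbb P\{D_1\ge x_1\}\le\exp(-2\tau^{1/3})$. Thus, removing the feeder constraint changes $\mathbb EY_0$ and $\mathbb EM_2$ by $o(1)$. Without that constraint, exactly the first $x_0$ requests are served. Given $D=D_1+D_2$, each request is for itinerary 2 with probability $\lambda_2/(\lambda_1+\lambda_2)$. Therefore,

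$$H_t(x,\lambda)\ge\mathbb E[x_0-D]^++\frac{m_2(\lambda_2)\,\lambda_2}{\lambda_1+\lambda_2}\,\mathbb E[D-x_0]^+-o(1).$$

The coefficient converges to $k^2/(k^2+1)\ge4/5$, and $\rho_0(1-\rho_0)\ge\sigma_1^2$. For large $\tau$, (4) gives

$$H_t(x,\lambda)\ge\tfrac34\,\mathbb E|D-x_0|-o(1)\ge\tfrac34\,(2G(0)-o(1))\,\sigma_1\sqrt t>\tfrac12\,\sigma_1\sqrt t,$$

which contradicts (7). We conclude that $\|tA\lambda-x\|\le\tau^{2/3}$ for large $\tau$, so (5) holds with $C'=1/\eta$.

**Step 3. The distortion persists.** By Lemma 3, with probability $1-o(1)$, a $\Gamma$-policy stays in $\mathcal W$ at all periods $s\ge\eta\tau$. On this event, both itineraries are available in these periods, and every plan in force satisfies $\|A\lambda-\rho\|=O(\tau^{-0.3})$. Thus, $\hat\lambda_{1s}=\lambda_1^*+\delta+o(\delta)$ and $\hat\lambda_{2s}=\lambda_2^*-\delta+o(\delta)$, and each such period contributes $(1+o(1))\,q\sigma_1/\sqrt\tau$ to the sum in Lemma 2(a). The loss is therefore at least

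$$(1-\eta-o(1))\,q\sigma_1\sqrt\tau.$$

This bound applies to the policy that never recomputes, so $\Delta_\tau(x)=\Omega(\sqrt\tau)$. On the other hand, (6) gives $\Delta_\tau(x)\le(1+\eta+o(1))\,q\sigma_1\sqrt\tau$. The result follows because $(1-\eta)/(1+\eta)>1-\epsilon$. $\Box$

Propositions 1(a) and 4 determine the worst case. Over instances with linear demand and $\Delta_\tau(x)>0$, the supremum of the loss of a 1-policy divided by $\Delta_\tau(x)$ is exactly one, even if the policy recomputes at every period. On the instances of Proposition 4, DLP($S$) beats every $\Gamma$-policy for a sufficiently large constant $S$ and all large multiples $\tau$ of $S$.

## 4 Lower Bound with Proportional Capacities

In Section 3, the ratio of the feeder capacity to $\tau$ changes with $\tau$. We now give a different construction for the usual scaling, in which all capacities are proportional to $\tau$.

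Feeders $1,\ldots,K$ enter a hub and the trunk leaves it. Itinerary $j\in\{1,\ldots,K\}$ uses feeder $j$ and the trunk, and it has $\bar p_j=3$ and $\beta_j=8K$. A local itinerary, indexed by 0, uses only the trunk. It has $\pi_0=1/2$ and $\bar p_0=1-\gamma$ for some $\gamma\in(0,1)$. We have $\sum_j\pi_j=7/8$. Each feeder starts with $\lfloor\tau/(8K)\rfloor$ seats, and the trunk starts with exactly as many seats as the feeders together, so problem (1) is degenerate.

**Proposition 5** *Consider the network and initial capacities $x$ above.*

*(a) For every $\Gamma\ge1$ and $\epsilon\in(0,1/2)$, there are $K$, $\gamma$ and $c>0$ such that, for all large $\tau$, every $\Gamma$-policy has loss at least $(1/2-\epsilon)\,\Delta_\tau(x)\ge c\sqrt\tau$.*

*(b) If $K=2$ and $\gamma=1/100$, then there is $c>0$ such that, for all large $\tau$, every $5/4$-policy has loss at least $c\sqrt\tau$.*

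The deterministic solution never sells the local itinerary. Static prices, however, expect order $\sqrt t$ trunk seats to go unused, and they offer these seats to local customers. Each such sale loses at least $\gamma$ and cannot be undone.

**Proof** The setting of Section 2 applies with $\mu=1$, $\lambda_0^*=0$, $\gamma_0=\gamma$, and $\lambda_j^*=1/(8K)$, $\gamma_j=0$ for $j\ge1$. The margins $\beta_j\lambda_j^*$ equal one for $j\ge1$. We put $\sigma^2=\lambda_1^*(1-\lambda_1^*)$, $\rho=A\lambda^*$ and $\eta=1/4$. As before, $Z_\tau=U_\tau-O(1)$ at the initial state.

At a reachable state $(x,t)$, the number of local sales so far is $B=\sum_{j\ge1}x_j-x_0$. It satisfies $0\le B\le(K+1)\|x-t\rho\|$.

**Step 1. A plan that pools the unused seats.** Fix $z>0$. At $(x,t)\in\mathcal W$, let $b=\max\{B,Kz\sigma\sqrt t\}$ and consider the plan

$$t\lambda_0=b-B,\qquad t\lambda_j=x_j-b/K\quad\text{for }j\ge1.$$

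We have $t\,g_0(\lambda_0)\le\gamma Kz\sigma\sqrt t+O(1)$ and $t\,g_j(\lambda_j)=O(\tau^{0.4})$ for $j\ge1$.

Let $D=\sum_{j\ge0}D_j$ and $Q=\sum_{j\ge1}[D_j-x_j]^+$. The total number of sales is $\min\{D-Q,x_0\}$, so

$$Y_0\le Q+[x_0-D]^+,\qquad\sum_{j\ge1}M_j\le Q+[D-x_0]^+.$$

The binomial variable $D$ has mean $x_0$, and its variance divided by $t$ tends to $7/64\le K\sigma^2$. By (4),

$$\mathbb E|D-x_0|\le(2G(0)+o(1))\,\sigma\sqrt{Kt},\qquad\mathbb EQ\le(G(z)+o(1))\,K\sigma\sqrt t.$$

Since $m_0(\lambda_0)<0$ and $m_j(\lambda_j)\to1$ for $j\ge1$, Lemma 2(b) gives

$$\min_\lambda H_t(x,\lambda)\le(\bar h+o(1))\,K\sigma\sqrt t,\qquad\text{where }\bar h=\gamma z+2G(z)+2G(0)/\sqrt K.\tag{8}$$

**Step 2. Every accurate plan counts on local sales.** Let $\lambda$ be $\Gamma$-accurate at $(x,t)\in\mathcal W$. Then $H_t(x,\lambda)=O(\sqrt\tau)$, so (3) holds for $j\ge1$. The local itinerary is available whenever itinerary 1 is, so $\mathbb ET_0\ge t-O(\sqrt\tau)$. Since $h_0\ge\gamma\lambda_0\,\mathbb ET_0$, we obtain $\lambda_0=O(\tau^{-1/2})$. Counting seats gives

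$$\sum_{j\ge1}Y_j=Y_0+B+N_0,\qquad x_j-t\lambda_j=\mathbb EY_j-\mathbb EM_j\quad\text{for }j\ge1.\tag{9}$$

Thus, $|x_j-t\lambda_j|\le B+O(\sqrt\tau)$ for $j\ge1$. Together with the bounds on $B$ and $\lambda_0$, this shows that (5) holds.

We now define

$$u_j=\frac{x_j-t\lambda_j}{\sigma\sqrt t},\qquad\bar u=\frac1K\sum_{j\ge1}u_j,\qquad y=\frac{B+t\lambda_0}{K\sigma\sqrt t}.$$

For $j\ge1$, we have $M_j\ge[D_j-x_j]^+$ and $Y_j\ge[x_j-D_j]^+$. Using (4), (9), the convexity of $G$ and $\mathbb EN_0\le t\lambda_0$, we get

$$\sum_{j\ge1}\mathbb EM_j\ge(G(\bar u)-o(1))\,K\sigma\sqrt t,\qquad\mathbb EY_0\ge\big([\bar u+G(\bar u)-y]^+-o(1)\big)\,K\sigma\sqrt t.$$

Because $h_0\ge0$, Lemma 2(b) and (3) imply that $H_t(x,\lambda)/(K\sigma\sqrt t)$ is at least

$$[\bar u+G(\bar u)-y]^++G(\bar u)-o(1).$$

The sum of the first two terms is at least $[\bar u-y]^++G(\bar u)\ge G(y)$. It is also at least $\bar u+2G(\bar u)-y\ge2G(0)-y$. Suppose that $y_0>0$ satisfies

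$$\max\{G(y_0),\ 2G(0)-y_0\}>\Gamma\bar h.\tag{10}$$

The left side of (10) is decreasing in $y_0$. Hence, Lemma 2(c) and (8) force $y\ge y_0$ for large $\tau$. With $w=y_0K\sigma$, every $\Gamma$-accurate plan at a reachable state in $\mathcal W$ satisfies

$$B+t\lambda_0\ge w\sqrt t.\tag{11}$$

**Step 3. Half of these sales take place.** Consider a $\Gamma$-policy. Let $B_t$ be its number of local sales before period $t$, and let $\bar B_t=\sum_{s>t}\hat\lambda_{0s}$. By Lemma 2(a), the loss is at least $\gamma\,\mathbb E\bar B_0-O(1)$. We claim that $\mathbb E\bar B_0\ge(w/2-o(1))\sqrt\tau$.

We may assume that $\mathbb E\bar B_0\le w\sqrt\tau$. The martingale $B_t-\bar B_t$ has second moment at most $\mathbb E\bar B_0$. By Doob's inequality, it stays within $\tau^{1/3}$ of zero with probability $1-o(1)$. We work on the intersection of this event with the event in Lemma 3.

Take a period $s\ge\tau/4$, and let $v\ge s$ be the period at which the plan $\lambda$ in force was chosen. By (11),

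$$\bar B_s+s\hat\lambda_{0s}=\bar B_v+v\lambda_0\ge w\sqrt v-\tau^{1/3}\ge w\sqrt s-\tau^{1/3}.$$

Since $\bar B_{s-1}=\bar B_s+\hat\lambda_{0s}$, it follows that

$$\frac{\bar B_{s-1}}{s-1}-\frac{\bar B_s}s=\frac{\bar B_s+s\hat\lambda_{0s}}{s(s-1)}\ge\frac{w\sqrt s-\tau^{1/3}}{s(s-1)}.$$

We sum over $s=n+1,\ldots,\tau$ with $n=\lceil\tau/4\rceil$ and use $\bar B_\tau=0$. The result is $\bar B_n/n\ge(2w-o(1))/\sqrt\tau$, which proves the claim. Thus, whenever (10) holds, every $\Gamma$-policy has loss at least

$$(\gamma y_0/2-o(1))\,K\sigma\sqrt\tau.\tag{12}$$

**Step 4. Choosing the parameters.** For (a), we choose $z>1$ so large that

$$e^{z-1/2}>\Gamma(z+3),\qquad\frac{z-1}{2(z+3)}>\frac12-\epsilon.$$

We set $\gamma=G(z)$, $K=\lceil\gamma^{-2}\rceil$ and $y_0=z-1$, so that $\bar h\le\gamma(z+3)$. With $\phi$ denoting the standard normal density,

$$G(z-1)=\int_0^\infty s\,\phi(z+s-1)\,ds\ge e^{z-1/2}\int_0^\infty s\,\phi(z+s)\,ds=e^{z-1/2}\gamma.$$

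Hence, (10) holds. By (8), $\Delta_\tau(x)\le(\gamma(z+3)+o(1))\,K\sigma\sqrt\tau$, and comparison with (12) gives the fraction in (a). Applying (12) to the policy that never recomputes gives $\Delta_\tau(x)=\Omega(\sqrt\tau)$.

For (b), we take $z=3$ and $y_0=1/20$. Since $G(3)<0.0004$, we have $\bar h<0.596$. Then $2G(0)-y_0>0.747>\frac54\bar h$, so (10) holds and (12) completes the proof. $\Box$

The proofs of Propositions 4 and 5 use accuracy only through Lemma 2(c), and they tolerate a uniform additive error of $o(\sqrt\tau)$ there. They therefore also cover smoothing or sampling errors of that size.

## 5 Loss on a Single Flight Leg

The constructions above have degenerate or nearly degenerate capacities. A smaller version of the same effect appears without degeneracy. We consider one leg and one itinerary and drop the subscripts. The initial capacity is $\lfloor\rho\tau\rfloor$ with $0<\rho<\pi/2$, which is the range where capacity is scarce. We let $\sigma^2=\rho(1-\rho)$ and define $z$ by

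$$\mathbb P\{\mathcal N>z\}=\frac{\bar p-2\beta\rho}{\bar p-\beta\rho}.$$

**Proposition 6** *In this setting, as $\tau\to\infty$, a 1-policy that recomputes at every period has loss $(1+z^2+o(1))\,\beta\sigma^2\ln\tau$, whereas DLP($\tau$) has loss $(1+o(1))\,\beta\sigma^2\ln\tau$.*

We have $z=0$ only at $\rho=\pi/3$. The limiting ratio $1+z^2$ of the two losses grows without bound as $\rho$ approaches either end of its range. The stopping argument below follows Jasin (2014) and Wang and Wang (2022).

**Proof** We first consider a sequence of states with $t\to\infty$ and $x/t\to\rho$, and apply Section 2 with $\lambda^*=x/t$ and $\mu=\bar p-2\beta x/t$. Write a plan as $t\lambda=x-u\sigma\sqrt t$. For bounded $u$, (2) and (4) give $H_t(x,\lambda)=\sigma\sqrt t\,(\psi(u)+o(1))$, where

$$\psi(u)=(\bar p-2\beta\rho)(u+G(u))+\beta\rho\,G(u).$$

An optimal plan thus has $H_t=O(\sqrt t)$. By (3), it satisfies $x-t\lambda=\mathbb EY-\mathbb EM=O(\sqrt t)$, so its $u$ is bounded. The function $\psi$ is strictly convex with minimizer $z$. Therefore, optimal plans satisfy $t(\lambda-x/t)^2\to z^2\sigma^2$.

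Fix $\epsilon>0$. By this limit, there are an interval $I=[\rho-2a,\rho+2a]\subset(0,\pi/2)$ with $a>0$ and an integer $t_0\ge2$ such that optimal plans satisfy

$$\big|t(\lambda-x/t)^2-z^2\sigma^2\big|\le\epsilon,\qquad\big|\lambda(1-\lambda)-\sigma^2\big|\le\epsilon\tag{13}$$

whenever $t>t_0$ and $x/t\in I$. We enlarge $t_0$ so that $x/(t-1)\le\pi/2$ at these states. For $x/t\le\pi/2$, we have $Z_t(x)=\bar px-\beta x^2/t$. If $\xi$ indicates a sale in period $t$, then a direct calculation at the states above gives

$$Z_t(x)-r(\lambda)-\mathbb EZ_{t-1}(x-\xi)=\frac\beta{t-1}\Big[t(\lambda-x/t)^2+\lambda(1-\lambda)\Big].\tag{14}$$

Let $T$ be the first period reached at which $t\le t_0$ or $X_t/t\notin I$. For $t>T$,

$$\frac{X_{t-1}}{t-1}-\frac{X_t}t=\frac{X_t/t-\lambda}{t-1}-\frac{\xi-\lambda}{t-1}.$$

By (13), the first term is $O(t^{-3/2})$. After enlarging $t_0$, the absolute values of these terms sum to at most $a/2$. We also have $|X_\tau/\tau-\rho|\le a/2$ for large $\tau$. The second terms are martingale differences bounded by $1/(t-1)$, and leaving $I$ requires their sum to exceed $a$ in absolute value. The maximal Azuma inequality gives $\mathbb P\{T\ge n\}\le2e^{-a^2(n-1)/2}$ for $n>t_0$. Hence, $\mathbb ET=O(1)$.

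The loss equals the expected sum of (14) over $t>T$, plus a remainder in $[0,\bar p\,\mathbb ET]$. By (13), it differs from $(1+z^2)\,\beta\sigma^2\ln\tau$ by at most $2\epsilon\beta\ln\tau+O(1)$. Since $\epsilon$ is arbitrary, the first statement follows. DLP($\tau$) uses $\lambda=x/t$ at the same states, so the argument applies to it with $z$ replaced by zero. $\Box$

## 6 Conclusions

In this paper, we showed that solving the static pricing problem more accurately or more often does not improve the worst case order of the loss, even with linear demand. On our network instances, any policy that recomputes static plans and has loss $o(\sqrt\tau)$ must sometimes choose a plan that is not $\Gamma$-accurate.

The results do not conflict with the experiments of Kunnumkal and Topaloglu (2010), which use moderate horizons and at most a modest number of recomputations in the main comparison. Our bounds are asymptotic, and the constructions that approach the fractions one and one half use extreme parameters. We make no claim about Kuhn Tucker points that fail to be $\Gamma$-accurate. We also leave open whether one half is the largest possible fraction under proportional capacities.

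The exact static problem remains the right model for the last recomputation. Following DLP($S$) for $S-1$ segments and using the best static prices in the final segment earns at least as much as DLP($S$) on every instance, so it inherits the bound in Proposition 1(b). This is in the spirit of the hybrid methods of Cooper and Homem-de-Mello (2003), which save the detailed model for the end of the horizon.

## A Appendix: Proposition 1

**Proof** For (a), consider the revenue collected so far plus $F_t(X_t,\lambda)$, where $\lambda$ is the plan in force. This process is a martingale between recomputations, and an exact recomputation cannot decrease it. It starts at $\max_\lambda F_\tau(x,\lambda)$ and ends at the total revenue.

For (b), let $\bar P=\max_j\bar p_j$ and $n=\tau/S$. Consider a segment that starts at $(x,t)$, and put $t'=t-n$. Let $\lambda$ solve (1), so that $\lambda_j\le\pi_j/2$. Let $D_j$ be the number of requests for $j$ in the segment, and put $Q=\sum_j[D_j-t\lambda_j]^+$.

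At most $[(AD)_i-x_i]^+\le Q$ requests that need leg $i$ find it empty. The expected revenue in the segment is thus at least

$$n\sum_jr_j(\lambda_j)-\bar P\,|\mathcal L|\,\mathbb EQ.\tag{15}$$

In the last segment, we have $t=n$ and $\mathbb EQ\le|\mathcal J|\sqrt n$, so its revenue falls short of $Z_n(x)$ by at most $C\sqrt n$.

In any other segment, we have $t'\ge n$. The inequality $[y-a]^+\le y^2/(4a)$ with $y=D_j-n\lambda_j$ and $a=t'\lambda_j$ gives $\mathbb EQ\le|\mathcal J|\,n/(4t')$. Itineraries with $\lambda_j=0$ contribute nothing to $Q$.

Let $\tilde\lambda_j=(t\lambda_j-D_j)/t'$ and $\lambda'_j=[\tilde\lambda_j]^+$. Then $\lambda_j'\le2\lambda_j\le\pi_j$, and each component of $t'A\lambda'$ exceeds the corresponding component of $X_{t'}$ by at most $Q$. Removing at most $Q$ planned sales for each leg makes $\lambda'$ feasible in (1). Since the derivative of $r_j$ is at most $\bar P$, this costs at most $\bar P\,|\mathcal L|\,Q$.

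The quadratic $r_j$ is negative at negative arguments, so $r_j(\lambda_j')\ge r_j(\tilde\lambda_j)$. Furthermore, $\tilde\lambda_j$ has mean $\lambda_j$ and variance at most $n\lambda_j/(t')^2$, and $\beta_j\lambda_j\le\bar P$. We obtain

$$\mathbb EZ_{t'}(X_{t'})\ge t'\sum_jr_j(\lambda_j)-\bar P\,|\mathcal J|\,n/t'-\bar P\,|\mathcal L|\,\mathbb EQ.\tag{16}$$

Adding (15) and (16) shows that the segment revenue plus $Z_{t'}(X_{t'})$ has expectation at least $Z_t(x)-Cn/t'$. The ratios $n/t'$ take the values $1/(S-1),\ldots,1/2,1$, whose sum is at most $1+\ln S$. Summing over the segments completes the proof. $\Box$

## B Appendix: Lemma 3

**Proof** Let $\xi_s$ be the vector of sales in period $s$, and put $R_t=\sum_{s>t}A(\xi_s-\hat\lambda_s)$. Each component of $R_t$ is a martingale with increments bounded by one. By Doob's inequality, $\max_t\|R_t\|\le\tau^{2/3}$ with probability at least $1-|\mathcal L|\,\tau^{-1/3}$. We work on this event. We have

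$$X_t-t\rho=X_\tau-\tau\rho-\sum_{s>t}(A\hat\lambda_s-\rho)-R_t.$$

Let $e_t=\tau^{2/3}+\max_{s\ge t}\|X_s-s\rho\|$. Suppose that $t\ge\eta\tau$ and that the states at periods $\tau,\ldots,t+1$ lie in $\mathcal W$. In each such period $s$, no leg is empty, so $\hat\lambda_s$ is a plan that was chosen at a state in $\mathcal W$ at some period $v\ge s$. By (5), $\|A\hat\lambda_s-\rho\|\le C'e_s/\tau$. For large $\tau$, it follows that

$$e_t\le3\tau^{2/3}+\frac{C'}\tau\sum_{s>t}e_s,$$

and the same inequality holds at all earlier periods. The discrete Gronwall inequality gives $e_t\le3\exp(C')\,\tau^{2/3}$, which is less than $\tau^{0.7}$ for large $\tau$. Hence, $(X_t,t)\in\mathcal W$, and the result follows by induction. $\Box$
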